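\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Share}{\mathsf{Share}}

\title{Reusing Data Is Costly Even Without an Adversary\\ (And Knowing the Algorithm Doesn't Help)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Full-batch methods compute many adaptively chosen averages on one sample, and may overfit as a result. We ask whether a better estimator can remove this cost when the algorithm that chooses the averages is fixed and known. Previous information-theoretic lower bounds against general estimators do not address this, since they use an analyst who knows the data distribution. We show that the cost remains. There is a deterministic algorithm making $T$ statistical queries, and a public prior over distributions, for which every estimator needs $\Omega(\sqrt{T}/\eps)$ examples to supply $\eps$-accurate answers, even with unlimited computation. For constant $\eps$ this is optimal, and it settles the domain-independent sample complexity of adaptive data analysis in the Bayesian and balanced models. For gradients of a convex loss in dimension $d$ the bound becomes $\Omega(\min\{\sqrt{dT}/\eps,\,T/\eps^2\})$. We further show that the cost persists when only one bit is wanted: there is a testing problem that $T$ queries of constant accuracy solve, but that requires $\tilde\Omega(T^{1/8})$ examples.
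\end{abstract}

\section{Introduction}

Many learning algorithms touch the data only through averages. Gradient descent (GD), for example, asks for the expected gradient at a point, moves, and asks again. If $T$ such queries are fixed in advance, then $O(\log T/\eps^2)$ examples answer all of them to accuracy $\eps$. But each query of GD depends on the earlier answers, and hence on the sample. \citet{amir2021sgd} showed that this matters already in stochastic convex optimization (SCO). Stochastic gradient descent (SGD), which uses every example once, learns in $O(1/\eps^2)$ steps, whereas full-batch GD can overfit unless it runs for $\Omega(1/\eps^4)$ steps. The separation was later extended to all full-batch first-order methods \citep{amir2021never} and to low dimension \citep{livni2024sample}.

These results blame one estimator, the empirical mean. They leave a more basic question open: \emph{is the damage done by reusing data inherent, or could a better estimator undo it?} The theory of adaptive data analysis appears to answer this, since about $\sqrt T$ examples are sufficient \citep{dwork2015,bassily2016} and necessary \citep{hardt2014,steinke2015} for $T$ adaptive queries. However, the lower bound uses an analyst who knows the distribution and hides secret keys from the estimator. An algorithm such as GD has no such knowledge. Its code is public, and everything it knows about the distribution it learned from the estimator.

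This objection has been raised in several forms. \citet{elder2016} proposed a Bayesian model, in which the analyst and the estimator share a prior, and asked whether the non-adaptive rate can be attained there. \citet{nissim2023} introduced balanced adversaries, whose analyst has no prior knowledge of the distribution, and proved hardness for efficient estimators under public-key assumptions. \citet{livni2024false}, starting from the construction of \citet{amir2021sgd}, was led to the case of a fixed and known analyst and left it for future study. To our knowledge, no lower bound beyond the non-adaptive one was known for general estimators of statistical queries in any of these models.

\paragraph{Our contributions.}
We show that the cost is inherent. We construct a deterministic algorithm with $T$ queries and a prior, both known to the estimator, such that $\Omega(\sqrt T/\eps)$ examples are needed to produce $\eps$-accurate answers. This equals the lower bound of \citet{steinke2015} for an analyst who knows the distribution, and for constant $\eps$ it matches the upper bound obtained from differential privacy. The bound extends to vector queries, and in particular to gradients of a convex loss. Our algorithm is also a legitimate learner. Given accurate answers it finds a hypothesis of risk at most $0.01$, while every learner with fewer examples has risk close to $1$.

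One may still suspect that the difficulty comes from having many valid transcripts, and that it disappears once the algorithm computes a well-defined property of the distribution. Our second result rules this out. We give a yes/no question that $\tilde O(n^8)$ queries of constant accuracy, asked in $2n+1$ rounds, always answer correctly, and about which $n$ examples reveal essentially nothing. So the rule of collecting fresh data for each round is optimal up to a logarithmic factor, as a function of the number of rounds, even for a single bit.

Both constructions use examples of exponential length, as does the construction of \citet{amir2021sgd}. We do not know whether this is necessary; see Section~\ref{sec:discussion}.

\paragraph{Our techniques.}
We borrow the outline of interactive fingerprinting \citep{tardos2008,hardt2014,steinke2015}: give each example a score that measures its correlation with the answers, and discard examples with unusual scores. Beta priors were used for fingerprinting by \citet{steinke2017}, and \citet{dwork2015trace} showed that a reference example can replace knowledge of the population when centering a score. The new difficulty is that a public algorithm cannot make the estimator discard anything. We therefore build the discarding into the data. Each example holds a table with an entry for every possible history, and the entry is blank whenever that history would discard the example. The estimator can now look ahead through all histories, so we need an obstruction that holds for all of them at once. It comes from an exact identity for Bayesian shrinkage.

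The second result needs a different argument, because all valid histories must lead to the same bit. We construct a threshold secret sharing scheme \citep{shamir1979} whose secret can be reconstructed from inaccurate averages. Its privacy comes from reflecting a Gaussian parameter about its posterior mean. We arrange these reflections in a Markov chain indexed by a tree \citep{benjamini1994}, and use its invariance under a change of root, an idea familiar from unimodular networks \citep{aldous2007}.

\section{Problem Setup and Background}\label{sec:setup}

Let $D$ be a distribution over a finite set $\Z$. A \emph{query of dimension $d$} is a function $q$ from $\Z$ to the Euclidean unit ball of $\R^d$, and its value is $q(D)=\E_{z\sim D}[q(z)]$. For $d=1$ this is a statistical query \citep{kearns1998}.

A \emph{query algorithm} $\cA$ is a deterministic rule that chooses each query $q_t$ as a function of the earlier answers $a_1,\dots,a_{t-1}$, and finally outputs a function of all the answers. It receives no other information about $D$. It works in $r$ \emph{rounds} if its queries form $r$ consecutive groups, each determined by the answers to the earlier groups. A transcript $(a_1,\dots,a_T)$ is \emph{$\eps$-accurate} for $D$ if
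\[
\|a_t-q_t(D)\|\le\eps\qquad\text{for all }t.
\]
A \emph{prior} $\cP$ is a distribution over distributions $D$. An \emph{estimator} is any randomized map from a sample $S\sim D^n$ to a transcript. The estimator is chosen after $\cA$ and $\cP$. It may therefore run $\cA$ on hypothetical answers, inspect all future queries, and compute exact posteriors. An interactive mechanism is a special case, so our lower bounds apply in the models of \citet{elder2016} and \citet{nissim2023}.

\paragraph{Gradient descent.}
In SCO one minimizes $\E_{z\sim D}[f(w;z)]$ over the unit ball, for a convex Lipschitz loss $f$. A deterministic first-order method is a query algorithm with $q_t(z)=\nabla f(w_t;z)$, up to scaling, and its full-batch version is obtained by answering with empirical means. \citet{livni2024false} showed that $\Omega(\sqrt T/\eps^2)$ examples are needed to answer $T$ gradient queries of a randomized analyst who knows $D$, even if a small fraction of errors is allowed. He also proved a lower bound for GD itself, for estimators that access the loss only locally and that generalize post hoc.

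\paragraph{Upper bounds.}
Using fresh examples in each of $r$ rounds gives an accurate transcript, with high constant probability, from
\begin{equation}\label{eq:split}
n=O\big(r\log (2T)/\eps^2\big)
\end{equation}
examples, in any dimension. For $d=1$, differentially private mechanisms need only $\tilde O(\sqrt T/\eps^2)$ examples \citep{bassily2016}. For constant accuracy and confidence this is $O(\sqrt T)$ \citep{dagan2022}.

\paragraph{Lower bounds.}
Against an analyst who knows $D$, $\Omega(\sqrt T/\eps)$ examples are necessary \citep{steinke2015,bassily2016}; see \citet{lyu2025} and \citet{gribelyuk2026} for recent work on the dependence on $\eps$ and on $|\Z|$. Against an uninformed analyst, \citet{elder2016} showed that a large family of estimators requires roughly $T^{1/4}$ examples. \citet{nissim2023} showed that efficient estimators cannot answer more than about $n^2$ queries, under public-key assumptions. They also showed that such assumptions are unavoidable for efficient attacks with the structure of the previously known ones.

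\section{Main Results}\label{sec:results}

\subsection{Simulating a Known Algorithm}

Our first result is proved in Section~\ref{prf:main}.

\begin{theorem}\label{thm:main}
There is a universal constant $c>0$ for which the following holds. Let $0<\eps\le 1/100$, $T\ge45$ and $d\ge 1$ satisfy $dT\ge 600/\eps^2$. There are a finite set $\Z$, a prior $\cP$, and a query algorithm $\cA$ with at most $T$ queries of dimension $d$, such that whenever
\begin{equation}\label{eq:main}
n\le c\,\min\Big\{\frac{\sqrt{dT}}{\eps},\ \frac{T}{\eps^2}\Big\},
\end{equation}
every estimator outputs an $\eps$-accurate transcript with probability at most $1/100$, over $D\sim\cP$, $S\sim D^n$ and its own coins.

Moreover, there are a finite hypothesis class and a $\{0,1\}$-valued loss with these two properties.
\begin{enumerate}
\item[(a)] With probability at least $0.999$ over $D\sim\cP$, every $\eps$-accurate transcript leads $\cA$ to a hypothesis of risk at most $0.01$.
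\item[(b)] Under \eqref{eq:main}, every learner that observes $S\sim D^n$ has expected risk at least $0.995$.
\end{enumerate}
\end{theorem}

When the conditions on $T$ and $d$ fail, the right side of \eqref{eq:main} is $O(1/\eps^2)$, the cost of a single query. For $d=1$ and constant $\eps$, the theorem and \citep{dagan2022} show that the worst-case cost of simulating a known algorithm is $\Theta(\sqrt T)$. For $d\ge T/\eps^2$, it shows that \eqref{eq:split} with $r=T$ is optimal up to the logarithm.

The queries can be taken to be gradients of one fixed convex loss. The proof is in Section~\ref{prf:convex}.

\begin{corollary}\label{cor:convex}
Under the conditions of Theorem~\ref{thm:main}, there are a convex $\sqrt2$-Lipschitz loss $f(w;z)$ on $\R^{d+1}$, a prior, and a deterministic first-order method that queries at most $T$ points of the unit ball, with the following property. Under \eqref{eq:main}, every estimator supplies $\eps$-accurate expected gradients at all of these points with probability at most $1/100$.
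\end{corollary}

For $T=1/\eps^2$ and large $d$, the corollary gives $\Omega(1/\eps^4)$ examples. On the same loss, SGD reaches excess risk $\eps$ with $O(1/\eps^2)$ examples.

\subsection{Deciding a Single Bit}

Our second result is proved in Section~\ref{prf:bit}.

\begin{theorem}\label{thm:bit}
For every sufficiently large $n$ there are a finite set $\Z$, two priors $\cP_{+1},\cP_{-1}$, and a query algorithm $\cA$ with $T=O((n\log n)^8)$ statistical queries in $2n+1$ rounds, such that:
\begin{enumerate}
\item[(a)] For each $b\in\{\pm1\}$ and each $D$ in the support of $\cP_b$, the algorithm outputs $b$ on every $\frac1{20}$-accurate transcript.
\item[(b)] The laws of $S\sim D^n$ under $D\sim\cP_{+1}$ and under $D\sim\cP_{-1}$ are within total variation distance $2^{-n}$.
\end{enumerate}
\end{theorem}

Thus deciding $b$ takes $\Omega(T^{1/8}/\log T)$ examples. In terms of rounds the theorem is nearly tight, since \eqref{eq:split} solves this problem with $O(n\log n)$ examples.

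\section{Constructions and Proof Overview}\label{sec:overview}

We first describe the ideas informally, for $d=1$ and constant $\eps$. The precise constructions follow in Sections~\ref{sec:con1} and~\ref{sec:con2}.

\paragraph{Scores:}
Suppose an example consists of $k$ signs $\xi_1,\dots,\xi_k$ with unknown means $p_1,\dots,p_k$. The algorithm asks for $p_t$ and sets $\sigma_t$ to the sign of the answer. The score $\sum_t\sigma_t\xi_t$ of a fresh example stays within $O(\sqrt k)$ of $\sum_t\sigma_tp_t$, which grows linearly in $k$. The algorithm does not know this center, but it can track it with further queries. Call the tracked value $\theta_t$.

\paragraph{Moving the secret into the data:}
We give every history of pairs $(\sigma_t,\theta_t)$ its own independent mean. An example carries a sign for a history only if its score has stayed within $O(\sqrt k)$ of $\theta_t$ along that history. This rule does not involve the means, so the pattern of blank entries reveals nothing further about them.

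\paragraph{Shrinkage:}
Under a Beta prior the posterior mean $m_t$ is a shrunken sample mean, and the surviving examples satisfy $\sum_i(\xi^i_t-m_t)=2\alpha m_t$ for a constant $\alpha$. If the posterior center $\sum_t\sigma_tm_t$ grows to $\Omega(k)$, then the examples must together run ahead of it by $\Omega(k)$. Each can run ahead by only $O(\sqrt k)$ before its entries become blank. Hence $n=\Omega(\sqrt k)$, whichever history the estimator picks.

\paragraph{Overview of Theorem~\ref{thm:bit}:}
We hide $b$ from $N$ examples by induction on $N$. An example contains a vector $x=p+\xi$ with Gaussian $p$ and $\xi$. In two rounds the algorithm finds a set $A$ of coordinates whose sum $p(A)$ is large, and a number $\theta\approx p(A)$. Every pair $(A,\theta)$ carries a label, which equals $b$ if $\theta\approx p(A)$. The label is hidden from $N-1$ examples by induction, and a share of it is given only to examples with $x(A)\approx\theta$.

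Now $N$ examples cannot distinguish $p$ from its reflection $p'$ about the posterior mean. If all $N$ hold a share of the label of $(A,\theta)$, then shrinkage gives $p(A)+p'(A)\approx\frac{2N}{N+1}\theta$. So $\theta$ cannot be close to both $p(A)$ and $p'(A)$, and the labels that the examples can read may support $b$ under $p$ and $-b$ under $p'$. To arrange this for all sets of $N$ examples at once, we iterate the reflections along a tree and show that long chains of reflections do not produce a conflict.

\subsection{The Construction for Theorem~\ref{thm:main}}\label{sec:con1}

Fix $0<\eps\le1/100$ and integers $k,d\ge1$. Put
\[
K=dk,\qquad h=\sqrt K,\qquad H=20h,\qquad \alpha=c_0/\eps^2,\qquad c_0=2^{-48}.
\]
We assume $d\le k/\eps^2$ and $K\ge100/\eps^2$, that is,
\begin{equation}\label{eq:range}
\eps d\le h\le \eps K/10 .
\end{equation}

\paragraph{The tree.}
A node of depth $t\le k$ is a sequence $v=((\sigma_1,\theta_1),\dots,(\sigma_t,\theta_t))$, where $\sigma_r\in\{\pm1\}^d$, $\theta_r\in h\mathbb Z$, $\theta_0=0$ and $|\theta_r-\theta_{r-1}|\le H+d$. We write $v_r$ for its prefix of length $r$. Nodes of depth $k$ are leaves. A node has at most $2^d(41+2\sqrt d)\le2^{7d}$ children, so there are at most $2^{7K}$ leaves.

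\paragraph{The prior.}
For every non-leaf node $u$, draw $p_u\in[-1,1]^d$. All coordinates of all the $p_u$ are independent, with $(1+p_u(j))/2\sim\mathrm{Beta}(\alpha,\alpha)$. These parameters define $D$ as follows. Draw latent vectors $\xi_u\in\{\pm1\}^d$ with independent coordinates and $\E[\xi_u]=p_u$. Along a node $v$ of depth $t$ define the scores
\[
s_r=\sum_{i=1}^r\ip{\sigma_i}{\xi_{v_{i-1}}},\qquad 0\le r\le t .
\]
The example is \emph{alive at $v$} if $|s_r-\theta_r|\le H$ for all $r\le t$. The observed example is the table
\[
z(u)=\begin{cases}\xi_u&\text{if the example is alive at }u,\\ 0&\text{otherwise,}\end{cases}
\]
indexed by the non-leaf nodes. Let $\Z$ be the set of all tables that can arise. By induction on depth, whether $z$ is alive at $v$ is determined by its entries at the strict ancestors of $v$.

\paragraph{The learning problem.}
The hypotheses are the leaves. The loss of a leaf $v$ on $z$ is $0$ if $z$ is alive at $v$ and $\theta_k\ge6\eps K$, and is $1$ otherwise. We write $F(v)$ for the risk under $D$.

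\paragraph{The algorithm.}
At step $t=1,\dots,k$ the algorithm is at a node $u=v_{t-1}$ and asks three queries. Scalar queries are placed in the first coordinate.
\begin{enumerate}
\item It asks $z\mapsto z(u)/\sqrt d$, and sets $\sigma_t$ to the coordinatewise sign of the answer, breaking ties toward $+1$.
\item It asks $z\mapsto\one\{z\text{ alive at }u\}$, and receives $a'$.
\item It asks $z\mapsto\one\{z\text{ alive at }u\}\cdot(s_t-\theta_{t-1})/(H+d)$, and receives $a''$.
\end{enumerate}
The third query is a function of $z$ with values in $[-1,1]$. Let $\hat y$ be $a''/a'$ clipped to $[-1,1]$, with $\hat y=0$ if $a'=0$. The algorithm sets $\theta_t-\theta_{t-1}$ to $(H+d)\hat y$, rounded toward zero to a multiple of $h$, and moves to the child $v_t$. Its output is the leaf $v_k$.

The next two lemmas are proved in Section~\ref{prf:main}.

\begin{lemma}\label{lem:succeeds}
With probability at least $1-2^{-K}$ over $D\sim\cP$, every $\eps$-accurate transcript leads to a leaf $v$ with $F(v)\le0.01$.
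\end{lemma}

\begin{lemma}\label{lem:fails}
There is a universal $c_1>0$ such that if $n\le c_1h/\eps$, then with probability at least $1-\frac1{400}$ over $S$, every leaf $v$ satisfies $\E[F(v)\mid S]\ge1-\frac1{400}$.
\end{lemma}

\subsection{The Construction for Theorem~\ref{thm:bit}}\label{sec:con2}

Let $n$ be large, and put
\[
\lambda=\lceil\ln n\rceil,\quad m=(n\lambda)^6,\quad J=mn\lambda^2,\quad L=n^2J,\quad w=\lambda\sqrt m,\quad W=3w .
\]
There are $L$ \emph{users}. For $x\in\R^J$ and $A\subseteq[J]$ write $x(A)=\sum_{t\in A}x(t)$. A \emph{window} is a pair $v=(A,\theta)$, where $|A|=m$ and $\theta$ is an integer in $[m/4,3m]$. The set $\cV$ of windows has size at most $3mJ^m$. A vector $x$ \emph{lies in} the window $(A,\theta)$ if $|x(A)-\theta|\le W$.

\paragraph{The gadget of level $N$.}
Fix $1\le N\le n$. Consider the finite words $g=B_1B_2\cdots B_i$ whose letters are $N$-element subsets of $[L]$ and whose consecutive letters differ. They form an infinite tree rooted at the empty word $\varnothing$. The parent of a word is obtained by deleting its last letter, and that letter is the \emph{type} of the edge between them. We write $|g|$ for the length of $g$.

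Each vertex receives a mark $\omega_g=(p_g,x_{g,1},\dots,x_{g,L})$ consisting of vectors in $\R^J$. Let $p_\varnothing$ and all the $\xi_{g,j}$ be independent standard Gaussian vectors. At the root, $x_{\varnothing,j}=p_\varnothing+\xi_{\varnothing,j}$. At a child $gB$ of $g$,
\begin{equation}\label{eq:reflect}
p_{gB}=\frac{2}{N+1}\sum_{j\in B}x_{g,j}-p_g,\qquad
x_{gB,j}=\begin{cases}x_{g,j}&j\in B,\\ p_{gB}+\xi_{gB,j}&j\notin B.\end{cases}
\end{equation}
The collection $\omega=(\omega_g)_g$ is the \emph{gadget}. We omit the subscript $\varnothing$ when referring to the root.

\paragraph{Labels.}
Fix a window $v$. An edge $\{g,gB\}$ is \emph{$v$-open} if $x_{g,j}$ lies in $v$ for every $j\in B$. This condition is the same at both endpoints. A vertex $g$ is \emph{$v$-centered} if $p_g$ lies in $v$. Given a bit $b\in\{\pm1\}$, color each vertex $g$ by $b\,(-1)^{|g|}$. Define $\beta_v(\omega,b)=+1$ if some $v$-centered vertex of color $+1$ is joined to the root by a possibly empty path of $v$-open edges. Otherwise define $\beta_v(\omega,b)=-1$.

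\paragraph{Shares.}
We define recursively a random assignment $\Share_N(b)$ of a share to each user. In $\Share_0(b)$ every user receives $b$. To generate $\Share_N(b)$ for $N\ge1$:
\begin{enumerate}
\item Draw a gadget $\omega$ of level $N$.
\item For every window $v$, independently generate $\Share_{N-1}(\beta_v(\omega,b))$.
\item Give user $j$ the vector $x_j$. For every window $v$ in which $x_j$ lies, also give user $j$ its share in the sharing generated for $v$. For the other windows give it a blank.
\end{enumerate}

\begin{lemma}\label{lem:hide}
For every $0\le N\le n$ and every set of at most $N$ users, the joint law of their shares in $\Share_N(b)$ does not depend on $b$.
\end{lemma}

Let $\Phi$ be the standard normal distribution function. We call a gadget \emph{good} if it has the following four properties.
\begin{enumerate}
\item[(G1)] At least $m$ coordinates $t$ satisfy $\Phi(p(t))\in[0.77,0.83]$.
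\item[(G2)] For every $t$, the fraction of users with $x_j(t)>0$ is within $0.01$ of $\Phi(p(t))$.
\item[(G3)] For every $A$ of size $m$, at most $L/(100n)$ users have $|x_j(A)-p(A)|>w$.
\item[(G4)] For every window $v$ for which the root is $v$-centered, no $v$-centered vertex of odd length is joined to the root by $v$-open edges.
\end{enumerate}

\begin{lemma}\label{lem:good}
Uniformly in $1\le N\le n$, a gadget of level $N$ is good with probability $1-e^{-\Omega(J)}$.
\end{lemma}

Both lemmas are proved in Section~\ref{prf:bit}.

\section{Discussion}\label{sec:discussion}

The overfitting of full-batch GD could have been a defect of the empirical mean alone. Our results show that no general repair exists. Some algorithms learn from accurate averages, yet no method reproduces their conclusions at the non-adaptive cost. In SCO, SGD avoids this cost by not estimating the gradients accurately at all. Theorem~\ref{thm:main}(b) shows that general learning problems offer no such way out. We close with the limits of what we proved.

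\paragraph{Short examples.}
An example in Theorem~\ref{thm:main} has $2^{O(dT)}$ entries, although each query reads only $O(dT)$ of them. In terms of the domain, our scalar bound is therefore of order $\sqrt{\log\log|\Z|}$ for constant $\eps$. The known upper bound is $\sqrt{\log|\Z|}$, up to factors logarithmic in $T$ \citep{bassily2016}. We do not know whether a public algorithm can force a polynomial cost with examples of polynomial length. This is also why our results do not conflict with the public-key barrier of \citet{nissim2023}, which concerns efficient adversaries.

\paragraph{The cost of one bit.}
For constant accuracy, the worst-case cost of a testing problem solved by $T$ queries lies between $\tilde\Omega(T^{1/8})$ and $O(\sqrt T)$. We have not optimized the exponent. It is essential that both hypotheses are composite. If one of them is a single distribution, we can run $\cA$ on the exact answers for that distribution and check the resulting fixed queries with $O(\log T/\eps^2)$ examples.

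\paragraph{Particular algorithms.}
The first-order method in Corollary~\ref{cor:convex} is designed for the proof and is not GD. Our results exclude an estimator that works for every known algorithm. They leave room for estimators that exploit the dynamics of a specific one.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{prf:main}

Put $k=\lfloor T/3\rfloor$ and $d'=\min\{d,\lfloor k/\eps^2\rfloor\}$. We use the construction of Section~\ref{sec:con1} with parameters $k$ and $d'$, in the first $d'$ coordinates. Since $k\ge\max\{15,T/6\}$ and $dT\ge600/\eps^2$, we have $d'k\ge100/\eps^2$, so \eqref{eq:range} holds. Also $\sqrt{d'k}/\eps$ is at least a universal constant times the minimum in \eqref{eq:main}. For small enough $c$, Lemma~\ref{lem:fails} therefore applies.

Part (a) is Lemma~\ref{lem:succeeds}. The output $v$ of a learner is independent of $D$ given $S$, so Lemma~\ref{lem:fails} gives $\E[1-F(v)]\le1/200$. This is part (b). Finally, an estimator followed by $\cA$ is a learner. By part (a) and Markov's inequality, its transcript is accurate with probability at most $0.001+\frac{1/200}{0.99}<0.01$.

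It remains to prove the two lemmas. We write $d$ for $d'$.

\begin{proof}[Proof of Lemma~\ref{lem:succeeds}]
A coordinate of $p_u$ has density
\[
\frac{\Gamma(\alpha+1/2)}{\sqrt\pi\,\Gamma(\alpha)}\,(1-p^2)^{\alpha-1}.
\]
Log-convexity of $\Gamma$ gives $\Gamma(\alpha+1/2)\le\sqrt\alpha\,\Gamma(\alpha)$, and $(1-p^2)^{\alpha-1}\le4/3$ when $|p|\le1/2$. So the density is at most $\sqrt\alpha$ on $[-1/2,1/2]$, and
\[
\Pr\big(|p_u(j)|\le20\eps\big)\le40\eps\sqrt\alpha\le2^{-18}.
\]
The path to a leaf carries $K$ independent coordinates. At least half of them are this small with probability at most $2^K2^{-9K}$. By a union bound over the leaves, with probability at least $1-2^{-K}$,
\begin{equation}\label{eq:regular}
\sum_{t=1}^k\|p_{v_{t-1}}\|_1\ge10\eps K\qquad\text{for every leaf }v.
\end{equation}

Fix parameters satisfying \eqref{eq:regular} and an $\eps$-accurate transcript, and let $v$ be the resulting leaf. The path is now fixed, and all probabilities are over a fresh example. Put $C_t=\sum_{r\le t}\ip{\sigma_r}{p_{v_{r-1}}}$. The process $s_t-C_t$ has independent centered increments and total variance at most $K=h^2$. By Kolmogorov's inequality,
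\begin{equation}\label{eq:kolm}
\Pr\Big(\max_{t\le k}|s_t-C_t|>13h\Big)\le\frac1{169}.
\end{equation}

We show by induction that $|\theta_t-C_t|\le7h$. This holds for $t=0$. Suppose it holds up to $t-1$. Let $E$ be the event that the example is alive at $u=v_{t-1}$, and let $\mu=\Pr(E)$. By \eqref{eq:kolm} and $H=20h$, we have $\mu\ge0.99$. Put
\[
y=\E\Big[\frac{s_t-\theta_{t-1}}{H+d}\,\Big|\,E\Big]\in[-1,1].
\]
Accuracy gives $|a'-\mu|\le\eps$ and $|a''-\mu y|\le\eps$, so $|\hat y-y|\le2\eps/a'\le3\eps$. Using $\eps d\le h$,
\[
\big|\theta_t-\E[s_t\mid E]\big|\le3\eps(H+d)+h\le5h .
\]
By Cauchy--Schwarz, $|\E[s_t\mid E]-C_t|\le h/\sqrt\mu\le2h$. This completes the induction.

Next, $\xi_u$ is independent of $E$, so the first query of step $t$ has value $\mu p_u/\sqrt d$. Its answer $a$ is within $\eps\sqrt d$ of this value in the $\ell_1$ norm. Therefore
\[
\frac{\mu}{\sqrt d}\ip{\sigma_t}{p_u}\ \ge\ \|a\|_1-\eps\sqrt d\ \ge\ \frac{\mu}{\sqrt d}\|p_u\|_1-2\eps\sqrt d ,
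\]
which gives $\ip{\sigma_t}{p_u}\ge\|p_u\|_1-3\eps d$. Summing and using \eqref{eq:regular}, we get $C_k\ge7\eps K$. By \eqref{eq:range}, $\theta_k\ge7\eps K-7h\ge6\eps K$. Finally, \eqref{eq:kolm} shows that a fresh example is alive at $v$ with probability at least $0.99$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fails}]
Let $S=(z^1,\dots,z^n)$. We write $\xi^i_u$ and $s^i_t$ for the latent vectors and scores of $z^i$. Let $I_u$ be the set of $i$ for which $z^i$ is alive at $u$.

\emph{The posterior.} Reveal a table in order of depth. Whether an entry is blank is determined by the entries already revealed. Hence the probability of a table $z\in\Z$ is
\[
\prod_{u:\ z\text{ alive at }u}\ \prod_{j=1}^d\frac{1+z(u)_j\,p_u(j)}{2}.
\]
The set of factors depends only on $z$. So, given $S$, all the parameters $p_u(j)$ remain independent, and conjugacy of the Beta prior gives
\[
m_u:=\E[p_u\mid S]=\frac{1}{2\alpha+|I_u|}\sum_{i\in I_u}\xi^i_u .
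\]
Equivalently,
\begin{equation}\label{eq:shrink}
\sum_{i\in I_u}(\xi^i_u-m_u)=2\alpha\,m_u .
\end{equation}
Given $S$, the latent vectors of a fresh example have independent coordinates and means $m_u$.

\emph{A bound on single steps.} For a leaf $v$ and $\tau\in[k]^n$, put
\[
X_{v,\tau}=\sum_{i=1}^n\ip{\sigma_{\tau_i}}{\xi^i_{v_{\tau_i-1}}-p_{v_{\tau_i-1}}},
\qquad X=\max\Big\{0,\ \max_{v,\tau}X_{v,\tau}\Big\}.
\]
Given the parameters, $X_{v,\tau}$ is a sum of $nd$ independent centered variables, each with range of length $2$. It is thus subgaussian with variance proxy $nd$. There are at most $2^{7K}k^n$ pairs $(v,\tau)$, so the standard bound on a maximum of subgaussian variables gives
\[
\E[X]\le\sqrt{2nd\,(5K+n\ln k)}\le\sqrt{10\,ndK}+nh\le\big(\sqrt{10c_1}+c_1\big)\frac K\eps .
\]
We used $2\ln k\le k$, $n\le c_1h/\eps$ and $d\le h/\eps$. Choose $c_1<c_0/30$ so small that $\sqrt{10c_1}+c_1\le c_0/200$. By Markov's inequality, with probability at least $1-1/400$,
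\begin{equation}\label{eq:overshoot}
\E[X\mid S]\le 2c_0K/\eps .
\end{equation}

\emph{Every leaf fails.} Fix a sample satisfying \eqref{eq:overshoot}, and a leaf $v$. If $\theta_k<6\eps K$ then $F(v)=1$, so assume $\theta_k\ge6\eps K$. Put $M_t=\sum_{r\le t}\ip{\sigma_r}{m_{v_{r-1}}}$. We claim that $|M_t-\theta_t|>2H$ for some $t$.

Suppose not. Let $\tau_i$ be the largest $t\in[k]$ such that $z^i$ is alive at $v_{t-1}$. Take the inner product of \eqref{eq:shrink} at $u=v_{t-1}$ with $\sigma_t$, and sum over $t$. This gives
\[
2\alpha M_k=\sum_{i=1}^n\big(s^i_{\tau_i}-M_{\tau_i}\big)
=\sum_{i=1}^n\big(s^i_{\tau_i-1}-M_{\tau_i-1}\big)+\sum_{i=1}^n\ip{\sigma_{\tau_i}}{\xi^i_{v_{\tau_i-1}}-m_{v_{\tau_i-1}}}.
\]
Each term of the first sum on the right is at most $3H$, because $z^i$ is alive at $v_{\tau_i-1}$. The indices $\tau_i$ and the vectors $\xi^i_{v_{\tau_i-1}}$ are functions of $S$, so the second sum equals $\E[X_{v,\tau}\mid S]\le\E[X\mid S]$. Hence
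\[
2\alpha M_k\le60nh+2c_0K/\eps<4c_0K/\eps .
\]
On the other hand, \eqref{eq:range} gives $M_k\ge6\eps K-40h\ge2\eps K$, so $2\alpha M_k\ge4c_0K/\eps$. This contradiction proves the claim.

Take $t$ with $|M_t-\theta_t|>2H$. A fresh example that is alive at $v$ must have $|s_t-M_t|>H$. Given $S$, its score $s_t$ has mean $M_t$ and variance at most $h^2$. Chebyshev's inequality gives $\E[1-F(v)\mid S]\le h^2/H^2=1/400$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:convex}}\label{prf:convex}

The algorithm of Theorem~\ref{thm:main} has finitely many possible queries $q^1,\dots,q^M$. Put $t_i=i/M$, and for $w=(w_0,w')\in\R\times\R^d$ define
\[
f(w;z)=\max_{i\in[M]}\Big\{t_iw_0-\tfrac12t_i^2+\ip{q^i(z)}{w'}\Big\}.
\]
This function is convex and $\sqrt2$-Lipschitz in $w$. At $w=(t_i,0)$ the maximum is attained only by $i$, so $f(\cdot\,;z)$ is differentiable there with gradient $(t_i,q^i(z))$. The first-order method runs $\cA$. To ask $q^i$, it requests the expected gradient at $(t_i,0)$ and keeps the last $d$ coordinates. Gradients that are $\eps$-accurate thus yield an $\eps$-accurate transcript for $\cA$. \qed

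\subsection{Proof of Theorem~\ref{thm:bit}}\label{prf:bit}

We first prove the two lemmas, and then describe the algorithm.

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
We use induction on $N$. The case $N=0$ is vacuous. For $N\ge1$ it suffices to consider a set $B$ of exactly $N$ users. Write $x_B=(x_j)_{j\in B}$.

\emph{Changing the root.} Given $x_B$, the vector $p_\varnothing$ is Gaussian with mean $\frac1{N+1}\sum_{j\in B}x_j$, and \eqref{eq:reflect} reflects it about this mean. So $(x_B,p_\varnothing,p_B)$ and $(x_B,p_B,p_\varnothing)$ have the same law. Given this triple, the vectors of the users outside $B$ are independent. They have law $\mathcal N(p_\varnothing,I)$ at the vertex $\varnothing$ and law $\mathcal N(p_B,I)$ at the vertex $B$. Hence the pair of marks $(\omega_\varnothing,\omega_B)$ is exchangeable.

Let $\iota$ be the map on words that deletes the first letter if it is $B$, and prepends $B$ otherwise. It is an automorphism of the tree. It preserves edge types, exchanges $\varnothing$ and $B$, and changes the parity of every length. Removing the edge $\{\varnothing,B\}$ leaves two half-trees, which $\iota$ exchanges. Given $(\omega_\varnothing,\omega_B)$, their marks are generated independently from these two marks by the same rule \eqref{eq:reflect}. It follows that $\omega'=(\omega_{\iota(g)})_g$ has the same law as $\omega$.

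\emph{The readable labels.} Let $\cV_B$ be the set of windows in which $x_j$ lies for all $j\in B$. It is a function of $x_B$. Define
\[
Y(\omega,b)=\big(x_B,\ (\beta_v(\omega,b))_{v\in\cV_B}\big).
\]
The color of $g$ for the bit $-b$ equals the color of $\iota(g)$ for the bit $b$. Therefore $\beta_v(\omega',-b)=+1$ exactly when, in $\omega$ colored by $b$, the $v$-open component of the vertex $B$ contains a $v$-centered vertex of color $+1$. For $v\in\cV_B$ the edge $\{\varnothing,B\}$ is $v$-open, so this is also the component of the root. Moreover, $x_B$ is the same in $\omega$ and $\omega'$. Thus $Y(\omega',-b)=Y(\omega,b)$. Since $\omega'$ and $\omega$ have the same law, the law of $Y(\omega,b)$ does not depend on $b$.

\emph{The other labels.} Given $(\omega,b)$, the sharings generated for different windows are independent. For $v\notin\cV_B$, at most $N-1$ users of $B$ receive a share, and $x_B$ determines which ones. By induction, the law of these shares does not depend on $\beta_v$. So the conditional law of all the shares of $B$, given $(\omega,b)$, is a function of $Y(\omega,b)$ alone. The lemma follows.
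\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
The variables $\Phi(p(t))$ are independent and uniform on $[0,1]$, and $m=o(J)$. By Hoeffding's inequality, (G1) fails with probability $e^{-\Omega(J)}$. Conditioning on $p$, the same inequality shows that (G2) fails with probability at most $2Je^{-2L/10^4}$.

For fixed $A$, the differences $x_j(A)-p(A)$ are independent with law $\mathcal N(0,m)$. Each exceeds $w$ in absolute value with probability at most $2e^{-\lambda^2/2}\le1/(200n)$. So (G3) fails with probability at most
\[
J^m\exp\big(-2L/(200n)^2\big)=e^{-\Omega(J)} .
\]

Now suppose (G4) fails for $v=(A,\theta)$. Then there is a path $g_0=\varnothing,g_1,\dots,g_q$ of $v$-open edges with $g_i=B_1\cdots B_i$, where $q$ is odd and both ends are $v$-centered. Put
\[
u_i=p_{g_i}(A),\qquad y_i=\frac1{N+1}\sum_{j\in B_i}x_{g_i,j}(A),\qquad \Delta=\frac{\theta}{N+1}.
\]
For large $n$ we have $\Delta\ge m/(8n)\ge8W$. By \eqref{eq:reflect}, and because the edges are open,
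\begin{equation}\label{eq:edge}
u_{i-1}+u_i=2y_i,\qquad y_i\le\theta-\Delta+W .
\end{equation}

For odd $i<q$ let $\nu_i=|B_{i+1}\setminus B_i|\ge1$. Both $y_i$ and $y_{i+1}$ are computed from the vectors at $g_i$. The two sums differ in $\nu_i$ terms, all of which lie in an interval of length $2W$. Hence
\[
u_{i+1}-u_{i-1}=2(y_{i+1}-y_i)\ge-\frac{4W\nu_i}{N+1}.
\]
Let $\nu_{<i}$ be the sum of $\nu_{i'}$ over odd $i'<i$, and let $R=\lfloor m/(16W)\rfloor$, so that $R\le\theta/(4W)$. Suppose $i$ is odd and $\nu_{<i}\le R$. Since $u_0\ge\theta-W$, we get $u_{i-1}\ge\theta-W-\Delta$. Then \eqref{eq:edge} yields
\begin{equation}\label{eq:low}
u_i\le\theta-\Delta+3W\le\theta-5W .
\end{equation}
The vertex $g_q$ is centered, so it violates \eqref{eq:low}, and hence $\nu_{<q}>R$.

Let $i^*$ be the largest odd index with $\nu_{<i^*}\le R$. Then $i^*<q$, and $i^*\le2R+1$ because every $\nu_i$ is at least $1$. There are more than $R$ pairs $(i,j)$ with $i\le i^*$ odd and $j\in B_{i+1}\setminus B_i$. For each such pair, $j\notin B_i$, so $x_{g_i,j}=p_{g_i}+\xi_{g_i,j}$. This vector lies in $v$, since $j\in B_{i+1}$. By \eqref{eq:low},
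\[
\xi_{g_i,j}(A)\ge\Delta-4W\ge\frac{m}{16n}.
\]

For a fixed set $A$ and a fixed word $B_1\cdots B_{i^*+1}$, these are more than $R$ specified independent $\mathcal N(0,m)$ variables. There are at most $J^m$ sets $A$, and at most $L^{n(2R+3)}$ words of length at most $2R+2$. So (G4) fails with probability at most
\[
\exp\Big(m\ln J+n(2R+3)\ln L-\frac{Rm}{512\,n^2}\Big).
\]
Here $R=\Theta(n^3\lambda^2)$, so the last term is $\Theta(mn\lambda^2)=\Theta(J)$. The first two terms are $O(m\lambda)$ and $O(n^4\lambda^3)$, both of which are $o(J)$.
\end{proof}

\paragraph{The priors.}
Generate $\Share_n(b)$, and let $D$ be the law of the share of a uniformly random user. The recursion uses at most $n|\cV|^n=e^{O(nm\lambda)}=e^{o(J)}$ gadgets. Their law does not depend on $b$ or on the labels. By Lemma~\ref{lem:good}, all of them are good with probability $1-e^{-\Omega(J)}$. Let $\cP_b$ be the law of $D$ conditioned on this event.

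A sample of size $n$ involves at most $n$ users, chosen independently of the shares. By Lemma~\ref{lem:hide}, before conditioning its law does not depend on $b$. Conditioning changes each of the two laws by $e^{-\Omega(J)}$ in total variation. This proves part (b).

\paragraph{The algorithm.}
The algorithm descends through the levels $N=n,\dots,1$ and chooses one window at each level. The windows chosen so far identify a \emph{current sharing} of level $N$. A user is \emph{present} if its share contains its share of the current sharing. We maintain the following invariant: the secret of the current sharing is $b$, and the fraction of absent users is at most $(n-N)/(100n)\le0.01$. It holds initially. Let $p$ and $x_j$ denote the root marks of the current gadget, which is good.

In the first round of a level, the algorithm asks for each $t\in[J]$ the fraction of users that are present and have $x_j(t)>0$. By (G2) and the invariant, the answer is within $0.01+0.01+0.05=0.07$ of $\Phi(p(t))$. By (G1), at least $m$ answers fall in $[0.7,0.9]$. Let $A$ consist of the first $m$ such coordinates. Each $t\in A$ has $\Phi(p(t))\in[0.63,0.97]$, and so $p(t)\in[0.3,2]$. Thus $p(A)\in[0.3m,2m]$.

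In the second round, it asks for each integer $\theta\in[m/4,3m]$ the fraction of users that are present and have $x_j(A)\le\theta$. It selects the smallest $\theta$ whose answer is at least $1/2$. By (G3), the true fraction is at most $0.01$ when $\theta<p(A)-w$, and at least $0.98$ when $\theta\ge p(A)+w$. As $w=o(m)$, the selected $\theta$ exists and satisfies $|\theta-p(A)|\le w+1\le2w$.

The algorithm moves to the sharing of the window $v=(A,\theta)$. By (G3), the vectors of all but $L/(100n)$ users lie in $v$, so the bound on absent users is preserved. The root is $v$-centered. If $b=+1$, the root has color $+1$, so $\beta_v=+1$. If $b=-1$, the vertices of color $+1$ are those of odd length, so $\beta_v=-1$ by (G4). In both cases the new secret is $b$, and the invariant is preserved.

At level $0$ at least $99\%$ of the users are present, and each of them holds $b$. The last query returns this bit for a present user and $0$ for an absent one. The algorithm outputs the sign of the answer, which is $b$. If a required choice of $A$ or $\theta$ does not exist, which happens only on inaccurate transcripts, it stops with an arbitrary output. This proves part (a).

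The algorithm uses $2n+1$ rounds and at most $n(J+3m)+1=O((n\log n)^8)$ queries. It has finitely many possible queries, each with values in $\{-1,0,1\}$. Replacing every share by the list of values of these queries makes $\Z$ finite. This preserves part (a) and cannot increase the distance in part (b). \qed

\begin{thebibliography}{99}

\bibitem[Aldous and Lyons(2007)]{aldous2007}
D.~Aldous and R.~Lyons. Processes on unimodular random networks. \emph{Electronic Journal of Probability}, 12, 2007.

\bibitem[Amir et~al.(2021a)]{amir2021sgd}
I.~Amir, T.~Koren, and R.~Livni. SGD generalizes better than GD (and regularization doesn't help). In \emph{COLT}, 2021.

\bibitem[Amir et~al.(2021b)]{amir2021never}
I.~Amir, Y.~Carmon, T.~Koren, and R.~Livni. Never go full batch (in stochastic convex optimization). In \emph{NeurIPS}, 2021.

\bibitem[Bassily et~al.(2016)]{bassily2016}
R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman. Algorithmic stability for adaptive data analysis. In \emph{STOC}, 2016.

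\bibitem[Benjamini and Peres(1994)]{benjamini1994}
I.~Benjamini and Y.~Peres. Markov chains indexed by trees. \emph{Annals of Probability}, 22(1), 1994.

\bibitem[Dagan and Kur(2022)]{dagan2022}
Y.~Dagan and G.~Kur. A bounded-noise mechanism for differential privacy. In \emph{COLT}, 2022.

\bibitem[Dwork et~al.(2015a)]{dwork2015}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Preserving statistical validity in adaptive data analysis. In \emph{STOC}, 2015.

\bibitem[Dwork et~al.(2015b)]{dwork2015trace}
C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan. Robust traceability from trace amounts. In \emph{FOCS}, 2015.

\bibitem[Elder(2016)]{elder2016}
S.~Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.

\bibitem[Gribelyuk et~al.(2026)]{gribelyuk2026}
E.~Gribelyuk, H.~Lin, X.~Lyu, M.~Majid, D.~P. Woodruff, H.~Yu, and S.~Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.

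\bibitem[Hardt and Ullman(2014)]{hardt2014}
M.~Hardt and J.~Ullman. Preventing false discovery in interactive data analysis is hard. In \emph{FOCS}, 2014.

\bibitem[Kearns(1998)]{kearns1998}
M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45(6), 1998.

\bibitem[Livni(2024a)]{livni2024false}
R.~Livni. Making progress based on false discoveries. In \emph{ITCS}, 2024. arXiv:2204.08809.

\bibitem[Livni(2024b)]{livni2024sample}
R.~Livni. The sample complexity of gradient descent in stochastic convex optimization. In \emph{NeurIPS}, 2024.

\bibitem[Lyu and Talwar(2025)]{lyu2025}
X.~Lyu and K.~Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. In \emph{STOC}, 2025.

\bibitem[Nissim et~al.(2023)]{nissim2023}
K.~Nissim, U.~Stemmer, and E.~Tsfadia. Adaptive data analysis in a balanced adversarial model. In \emph{NeurIPS}, 2023.

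\bibitem[Shamir(1979)]{shamir1979}
A.~Shamir. How to share a secret. \emph{Communications of the ACM}, 22(11), 1979.

\bibitem[Steinke and Ullman(2015)]{steinke2015}
T.~Steinke and J.~Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. In \emph{COLT}, 2015.

\bibitem[Steinke and Ullman(2017)]{steinke2017}
T.~Steinke and J.~Ullman. Tight lower bounds for differentially private selection. In \emph{FOCS}, 2017.

\bibitem[Tardos(2008)]{tardos2008}
G.~Tardos. Optimal probabilistic fingerprint codes. \emph{Journal of the ACM}, 55(2), 2008.

\end{thebibliography}

\end{document}
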